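# Learning to Optimize: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why does a regulator who looks one period ahead end up solving an infinite horizon problem? Evans and McGough (2012) answer with stochastic approximation theory. I give a short direct proof, based on the normal equations of least squares and one summation by parts. Beyond their linear-quadratic assumptions, it needs two conditions that their proof also uses: the optimal closed loop is stable (a constant state is allowed), and the state has nonsingular second moments. Shocks need only finite variance. With a projection facility, beliefs that start near the truth converge almost surely if the control matrix $B$ is known, or is estimated from controls with full-rank trembles. If $B$ is estimated without trembles, as in the original statement, beliefs converge on almost every path on which the updates of $B$ are consistent. An example shows that this proviso cannot be dropped, so the original statement is false as written.

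JEL Classifications: C61; D83; D84

Key Words: Shadow Price Learning, Least Squares, Riccati Equation

## 1 Introduction

Dynamic programming asks a great deal of a decision maker. Evans and McGough (2012), henceforth EM, propose a modest substitute. Their regulator forecasts tomorrow's shadow prices, solves a two period problem, and revises his forecasting model by least squares. Their main result, Proposition 2 of that paper, states that in a linear-quadratic environment, and with a projection facility, his beliefs converge almost surely from nearby starting points to those of a fully optimal agent.

Their proof follows Ljung (1977), Marcet and Sargent (1989) and Evans and Honkapohja (2001). It puts the algorithm in canonical form, derives a differential equation, differentiates the Riccati map, obtains a Lyapunov function, and invokes a general convergence theorem. The verification of that theorem's regularity conditions is omitted.

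I show that this apparatus is unnecessary. A least squares estimate is a weighted average of past data, and here the data are produced by a local contraction. These two facts give one inequality. Used once, it shows that the projection facility is eventually idle; used again, it gives convergence. The only limit theorems required are the ergodic theorem and the strong law for martingales.

The statement itself needs repair, in two respects. First, EM's proof treats the optimal closed loop as stable and inverts the state's limiting moment matrix. Their stated assumptions imply neither property, so I make both explicit. Second, they regress on the state and the control together, although these are collinear under any fixed linear rule. I give a counterexample to their statement that satisfies both added conditions and defeats every projection facility. I then prove their full conclusion when the collinearity is removed, either by knowledge of $B$ or by trembles. For their unaltered algorithm, I prove it on almost every path on which the updates of $B$ are consistent.

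The closest earlier work is EM and its later version, Evans and McGough (2018). As I recall it, that version keeps the method of proof, takes $B$ as known, and adds a stationarity and rank condition. I have not rechecked its statement, and I claim no priority for this repair of the hypotheses.

My tools also have precedents. Bray (1982) and Fourgeaud, Gourieroux and Pradel (1986) analyze least squares learning directly in models without lagged endogenous states. Summation by parts and the counting of resets are standard in stochastic approximation: see Kushner and Clark (1978) and Chen (2002). The final argument by shrinking neighborhoods is that of Tsitsiklis (1994). Lemma 4 is a version of the classical factorization of Riccati differences: see Del Moral and Horton (2021). Failures of identification under feedback go back to Borkar and Varaiya (1979) and Lai and Robbins (1982). Adding noise to the control is the usual remedy: see Chen and Guo (1987) and, recently, Liu and Zhao (2026). What I contribute is the short argument that combines these tools, and the counterexamples for EM's algorithm.

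Section 2 describes the regulator and states the convergence result. Section 3 explains what can go wrong when $B$ is estimated, and Section 4 concludes. The proofs are collected in Section 5.

## 2 Learning to optimize by averaging

### 2.1 The regulator's problem

With state $x_t\in\mathbb R^n$, control $u_t\in\mathbb R^m$ and $0<\beta<1$, the problem is

$$
\max\; -E_0\sum_{t\ge0}\beta^t\,(x_t'Rx_t+u_t'Qu_t+2x_t'Wu_t)
\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t+C\varepsilon_{t+1}. \tag{1}
$$

The shocks are i.i.d. with zero mean and finite variance. A matrix is *stable* if its spectral radius is below one. Put $\bar R=R-WQ^{-1}W'$ and $\bar A=\beta^{1/2}(A-BQ^{-1}W')$. EM's assumptions are these.

**LQ.1:** $Q$ is symmetric positive definite and $\bar R$ is symmetric positive semi-definite.

**LQ.2:** $\bar A+\beta^{1/2}BK$ is stable for some $K$.

**LQ.3:** No eigenvector of $\bar A$ lies in the kernel of $\bar R$.

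The following textbook result identifies what is to be learned (Bertsekas, 1987; Lancaster and Rodman, 1995).

**Theorem 1** *Under LQ.1–LQ.3, the equation*
$$P=R+\beta A'PA-(\beta A'PB+W)(Q+\beta B'PB)^{-1}(\beta B'PA+W')$$
*has a unique symmetric positive semi-definite solution $P^*$. The optimal rule is $u_t=F^*x_t$, where $F^*=-(Q+\beta B'P^*B)^{-1}(\beta B'P^*A+W')$.*

Write $H^*=-2P^*$ for the matrix of optimal shadow prices and $\Omega=A+BF^*$ for the optimal closed loop.

### 2.2 Shadow price learning

Suppose the agent believes that shadow prices are $Hx$ and that the transition matrices are $\hat A,\hat B$. The matrix $H$ need not be symmetric. He chooses the control $Fx$ and reassesses today's shadow prices as $Tx$, where $F=F(H,\hat A,\hat B)$ and $T=T(H,\hat A,\hat B)$ solve

$$
\begin{aligned}
0&=-2W'-2QF+\beta\hat B'H(\hat A+\hat BF),\\
T&=-2R-2WF+\beta\hat A'H(\hat A+\hat BF).
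\end{aligned} \tag{2}
$$

Since $2Q-\beta B'H^*B$ is positive definite, $F$ and $T$ are smooth near $(H^*,A,B)$. By Theorem 1 they equal $F^*$ and $H^*$ there. Let $F_t,T_t$ be their values at the date $t$ estimates $(H_t,A_t,B_t)$.

The realized control is $u_t=F_tx_t+\nu_t$. The *trembles* $\nu_t$ are i.i.d., independent of the shocks, with zero mean and finite variance. In EM, $\nu_t\equiv0$.

The agent learns the transition from the regression $y_{t+1}=\Gamma z_t+C\varepsilon_{t+1}$, which takes one of two forms.

- If $B$ is *estimated*, as in EM, then $z_t=(x_t',u_t')'$, $\Gamma=(A,B)$ and $y_{t+1}=x_{t+1}$.
- If $B$ is *known*, then $z_t=x_t$, $\Gamma=A$, $y_{t+1}=x_{t+1}-Bu_t$ and $B_t=B$.

A *belief* is a list $\theta=(H,\hat\Gamma,S,V)$ whose moment matrices $S,V$ are symmetric positive definite. Given $x_0,u_0$ and $\theta_1$, least squares proposes for each $t\ge2$ the update $\tilde\theta_t$ defined by

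$$
\begin{aligned}
\tilde S_t&=S_{t-1}+t^{-1}(x_{t-1}x_{t-1}'-S_{t-1}),\\
\tilde H_t&=H_{t-1}+t^{-1}(T_{t-1}-H_{t-1})x_{t-1}x_{t-1}'\tilde S_t^{-1},\\
\tilde V_t&=V_{t-1}+t^{-1}(z_{t-2}z_{t-2}'-V_{t-1}),\\
\tilde\Gamma_t&=\Gamma_{t-1}+t^{-1}(y_{t-1}-\Gamma_{t-1}z_{t-2})z_{t-2}'\tilde V_t^{-1}.
\end{aligned} \tag{3}
$$

With $B$ estimated and no trembles, this is the algorithm analyzed in EM's appendix. Their main text prints a lagged inverse in the second line; that variant is covered at the end of Section 5.1.

The benchmark is the path $(x_t^*,z_t^*)$ generated from $x_1^*=x_1$ by the rule $u_t^*=F^*x_t^*+\nu_t$ and the same shocks. I assume that it is well behaved.

**LQ.4:** Either $\Omega$ is stable, or the first state variable is the constant 1 and the block of $\Omega$ on the other variables is stable. In the latter case the first rows of $A,B,C$ are $(1,0,\dots,0)$, $0$ and $0$.

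Under LQ.4, the benchmark differs by a geometrically vanishing term from a stationary, square integrable moving average of i.i.d. variables. The ergodic theorem therefore gives nonrandom matrices $M,N$ such that

$$
t^{-1}\sum_{s\le t}x_s^*x_s^{*\prime}\to M,\qquad t^{-1}\sum_{s\le t}z_s^*z_s^{*\prime}\to N\qquad\text{almost surely.} \tag{4}
$$

**LQ.5:** $M$ is nonsingular.

EM's proof uses the first alternative of LQ.4, together with LQ.5 and bounded shocks. The second alternative admits a constant state, as in their Crusoe example.

Let $\theta^*=(H^*,\Gamma,M,N)$. As in EM, a *projection facility* is a pair of sets $K_{\rm in}\subset K_{\rm out}$, each containing all beliefs close enough to $\theta^*$. If $\tilde\theta_t\in K_{\rm out}$, then $\theta_t=\tilde\theta_t$. Otherwise there is a *reset*: $\theta_t$ is any point of $K_{\rm in}$, selected without knowledge of future shocks or trembles.

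**Proposition 2** *Assume LQ.1–LQ.5. In each case below there is a projection facility for which the following holds, for every $\theta_1\in K_{\rm out}$ and every selection of reset points.*

*(a) Suppose $B$ is known, or $B$ is estimated and $\nu_t$ has nonsingular covariance. Then almost surely there are finitely many resets and $(H_t,A_t,B_t)\to(-2P^*,A,B)$.*

*(b) Suppose $B$ is estimated and there are no trembles. Then the same conclusion holds on almost every path on which $\tilde B_t\to B$.*

In particular, the agent's rule $F_t$ converges to $F^*$ on these paths. The trembles in (a) may be as small as one likes.

The reason is easy to describe. The estimate $H_t$ is an average of the past values $T_s$, with matrix weights $x_sx_s'$. Because $T_s$ moves slowly, the weights may be replaced by their mean. Because $T$ is a contraction in $H$, the resulting average is closer to $H^*$ than the worst of the recent estimates.

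## 3 Learning the effect of the control

When $B$ is estimated,

$$
N=\begin{pmatrix}I\\F^*\end{pmatrix}M\begin{pmatrix}I\\F^*\end{pmatrix}'+\begin{pmatrix}0&0\\0&\operatorname{Var}\nu_t\end{pmatrix}.
$$

Given LQ.5, this matrix is nonsingular exactly when $\operatorname{Var}\nu_t$ is. EM's proof inverts $N$, which in their setting is always singular. No other proof can close this gap.

**Proposition 3** *Let $B$ be estimated without trembles.*

*(a) There is a problem satisfying LQ.1–LQ.5 such that, for every projection facility, some initial beliefs arbitrarily close to $\theta^*$ lead to no resets and to estimates that remain constant at values other than $(-2P^*,A,B)$.*

*(b) There is a problem satisfying LQ.1–LQ.5, with nondegenerate shocks, and initial beliefs arbitrarily close to $\theta^*$, for which $B_t\not\to B$ on every path when resets return to the initial belief.*

In the first example the state is constant and the control is costly and useless. The agent believes that the state would grow if he stopped acting. Since he never stops, the data never contradict him. In the second example he has two controls and only ever uses them in one proportion.

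## 4 Conclusion

Shadow price learning converges because it averages the output of a contraction. With a stable closed loop, nonsingular state moments and a projection facility, this observation gives a complete proof. The only remaining obstacle is the identification of $B$, which can fail in EM's original algorithm. I have not treated explosive closed loops, singular state moments, or gain sequences other than that of least squares.

## 5 Appendix

### 5.1 Proof of Proposition 2

Throughout, $|\cdot|$ denotes the Euclidean norm or its operator norm. The algebra is contained in one lemma, proved after the main argument.

**Lemma 4** *Whenever $2Q-\beta B'HB$ is invertible,*
$$T(H,A,B)-H^*=\beta\,\Omega'(H-H^*)\big(A+BF(H,A,B)\big).$$
*Moreover, there are $\rho<1$ and a norm $\|\cdot\|$ such that $\|\beta\Omega'E\Omega\|\le\rho\|E\|$ for all $n\times n$ matrices $E$.*

Consider part (a) first, so that $M$ and $N$ are both nonsingular. For a small $\delta>0$, define

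$$
U(\theta)=\max\left\{\frac{|S-M|}{\delta},\ \frac{|V-N|}{\delta},\ \frac{\|(H-H^*)SM^{-1}\|}{\delta^2},\ \frac{|(\hat\Gamma-\Gamma)V|}{\delta^3}\right\},
$$

and take $K_{\rm out}=\{U\le1\}$ and $K_{\rm in}=\{U\le\tfrac12\}$.

Constants in $O(\cdot)$ depend only on the model, and not on $\delta$ once it is small. Terms $o(\cdot)$ refer to $t\to\infty$. They may depend on the path, on $\delta$ and on the radius $r$ below, but they are uniform in the date $\tau$ below.

Suppose $U(\theta)\le r\le1$, and write $E=H-H^*$. Then $S^{-1}$ and $V^{-1}$ are $O(1)$, and $SM^{-1}=I+O(\delta)$. Hence

$$
\hat\Gamma-\Gamma=O(\delta^3r),\qquad \|E\|\le\delta^2r+O(\delta^3r). \tag{5}
$$

Smoothness of $F$ and $T$, together with Lemma 4, then gives

$$
F(H,\hat A,\hat B)-F^*=O(\delta^2r),\qquad T(H,\hat A,\hat B)-H^*=\beta\Omega'E\Omega+O(\delta^3r). \tag{6}
$$

The facility ensures that (5) and (6) hold with $r=1$ at every date.

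**Step 1: The state stays near the benchmark.** Subtracting the two laws of motion gives

$$
x_t-x_t^*=\sum_{s=1}^{t-1}\Omega^{t-1-s}B\,(F_s-F^*)x_s. \tag{7}
$$

By LQ.4, $g=\sum_{k\ge0}|\Omega^kB|$ is finite. Write $[a]_t=(t^{-1}\sum_{s=1}^t|a_s|^2)^{1/2}$. Minkowski's inequality yields

$$
[x-x^*]_t\le g\,[(F_\cdot-F^*)x]_t .
$$

For small $\delta$, the right side is at most $\frac12[x]_t$ by (6). Thus $[x]_t\le2[x^*]_t$. By (4) and the strong law for $|\nu_t|^2$, both $[x]_t$ and $[z]_t$ are almost surely $O(1)+o(1)$.

It follows that $\sum_s|z_s|^2/s^2<\infty$ almost surely. A square integrable martingale converges almost surely on the event that its conditional variances have a finite sum (Hall and Heyde, 1980, Chapter 2). So $\sum_s\varepsilon_{s+1}z_s'/s$ converges, and Kronecker's lemma gives

$$
\sum_{s\le t}\varepsilon_{s+1}z_s'=o(t). \tag{8}
$$

Fix a path on which these almost sure statements hold. The rest of the proof is deterministic.

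Call $r\in(0,1]$ *admissible* if $U(\theta_s)\le r$ for all large $s$. The value $r=1$ is admissible. For admissible $r$, the bounds above show that $[x-x^*]_t$ and $[z-z^*]_t$ are $O(\delta^2r)+o(1)$. By Cauchy–Schwarz,

$$
\sum_{s\le t}\Big(|x_sx_s'-x_s^*x_s^{*\prime}|+|z_sz_s'-z_s^*z_s^{*\prime}|\Big)=O(\delta^2r)\,t+o(t). \tag{9}
$$

**Step 2: The averaging inequality.** Let $r$ be admissible, let $1\le\tau<t$, and suppose no reset occurs strictly between $\tau$ and $t$. I claim that

$$
U(\tilde\theta_t)\le\frac\tau t\,U(\theta_\tau)+\Big(1-\frac\tau t\Big)\rho r+c\,\delta r+o(1), \tag{10}
$$

where $c>0$ depends only on the model.

Multiply out (3) and telescope. With all sums over $\tau\le s<t$, the result is the normal equations

$$
\begin{aligned}
t(\tilde S_t-M)&=\tau(S_\tau-M)+\textstyle\sum(x_sx_s'-M),\\
t(\tilde V_t-N)&=\tau(V_\tau-N)+\textstyle\sum(z_{s-1}z_{s-1}'-N),\\
t(\tilde\Gamma_t-\Gamma)\tilde V_t&=\tau(\Gamma_\tau-\Gamma)V_\tau+\textstyle\sum C\varepsilon_sz_{s-1}',\\
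t(\tilde H_t-H^*)\tilde S_t&=\tau(H_\tau-H^*)S_\tau+\textstyle\sum(T_s-H^*)x_sx_s'.
\end{aligned}
$$

The first two sums are $O(\delta^2r)t+o(t)$, by (4) and (9). The third is $o(t)$, by (8). So the corresponding three entries of $U$ obey (10).

For the fourth, put $D_s=\beta\Omega'(H_s-H^*)\Omega$, which is $O(\delta^2)$. By (6) and (9),

$$
\sum(T_s-H^*)x_sx_s'=\sum D_s\,x_s^*x_s^{*\prime}+O(\delta^3r)\,t+o(t).
$$

Here and below, the finitely many dates with $U(\theta_s)>r$ are absorbed in $o(t)$.

Let $Z_s=\sum_{k=1}^{s-1}(x_k^*x_k^{*\prime}-M)$, which is $o(s)$ by (4). Summation by parts gives

$$
\sum D_s(x_s^*x_s^{*\prime}-M)=D_{t-1}Z_t-D_\tau Z_\tau-\sum_{\tau<s<t}(D_s-D_{s-1})Z_s .
$$

There is no reset at the dates in the last sum, so (3) gives $D_s-D_{s-1}=O(|x_{s-1}|^2/s)$. The right side is therefore bounded by a constant times

$$
\max_{s\le t}|Z_s|+\sum_{1<s\le t}|x_{s-1}|^2\,\frac{|Z_s|}{s}.
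$$

This is $o(t)$, because $Z_s/s\to0$ and $[x]_t$ is bounded. Consequently

$$
\sum(T_s-H^*)x_sx_s'\,M^{-1}=\sum D_s+O(\delta^3r)\,t+o(t).
$$

By Lemma 4 and (5), $\|D_s\|\le\rho\delta^2r+O(\delta^3r)$ for large $s$. Dividing by $\delta^2t$ shows that the remaining entry of $U$ obeys (10).

**Step 3: Convergence.** Fix $\delta$ small enough for the preceding steps and for

$$q=\max\{\tfrac12,\rho\}+2c\delta<1 .$$

Apply (10) with $r=1$, taking $\tau$ to be the last reset before $t$, or $\tau=1$ if there is none. Either $U(\theta_\tau)\le\frac12$ or $\tau/t=1/t$. In both cases $U(\tilde\theta_t)\le q<1$ once $t$ is large. Hence the resets stop.

Now hold $\tau$ fixed at a date after all resets, and let $t\to\infty$ in (10). This shows that $qr$ is admissible whenever $r$ is. So every $q^k$ is admissible, and $U(\theta_t)\to0$. By (5), part (a) follows.

**Part (b).** Here $N$ is singular. Its inverse was needed only for the first bound in (5). To recover that bound, put

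$$U^+(\theta)=\max\{U(\theta),\ |\hat B-B|/\delta^3\},$$

and use $U^+$ in place of $U$ to define the facility and admissibility. In block notation, the first $n$ columns of $(\hat\Gamma-\Gamma)V$ are

$$(\hat A-A)V_{xx}+(\hat B-B)V_{ux},\qquad\text{where } V_{xx}=M+O(\delta),\quad V_{ux}=O(1).$$

Thus $U^+(\theta)\le r$ implies (5) and (6). Steps 1 and 2 then apply unchanged, and give (10) for $U$. On a path with $\tilde B_t\to B$, the extra entry of $U^+(\tilde\theta_t)$ tends to zero. Step 3 therefore shows that the resets stop and that $U^+(\theta_t)\to0$. ∎

**Proof of Lemma 4.** Put $G=F(H,A,B)$. In (2), with $(\hat A,\hat B)=(A,B)$, add $F^{*\prime}$ times the first equation to the second:

$$
T(H,A,B)=-2(R+F^{*\prime}W')-2(W+F^{*\prime}Q)G+\beta\Omega'H(A+BG).
$$

Transposing the two equations of (2) at the symmetric matrix $H^*$ gives

$$
2(W+F^{*\prime}Q)=\beta\Omega'H^*B,\qquad 2(R+F^{*\prime}W')=\beta\Omega'H^*A-H^* .
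$$

Substitution proves the identity.

By LQ.4, $\Omega$ has spectral radius at most one, so $\beta^{1/2}\Omega$ is stable. Choose a norm on $\mathbb R^n$ in which its operator norm is some $\rho^{1/2}<1$. Let $\|E\|$ be the maximum of $a'Eb$ over unit vectors $a,b$ in that norm. Since $a'(\beta\Omega'E\Omega)b=(\beta^{1/2}\Omega a)'E(\beta^{1/2}\Omega b)$, the inequality follows. ∎

**Remark.** Suppose $S_{t-1}^{-1}$ replaces $\tilde S_t^{-1}$ in (3). Each term of the fourth sum in Step 2 then changes by $O(|x_s|^2(1+|x_s|^2)/s)$. By (7) and (4), $\max_{s\le t}|x_s|\le2\max_{s\le t}|x_s^*|=o(t^{1/2})$. The total change is therefore $o(t)$, and the proof stands.

### 5.2 Proof of Proposition 3

**(a)** Take $n=m=1$, $A=Q=R=1$, $B=C=W=0$ and $x_t\equiv1$. Then LQ.1–LQ.5 hold, with $H^*=-2/(1-\beta)$, $F^*=0$, $M=1$ and $N=\operatorname{diag}(1,0)$. For $f\ne0$, set

$$
h=-\frac{2(1+f^2)}{1-\beta},\qquad b=\frac{2f}{\beta h},\qquad a=1-bf .
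$$

Since $a+bf=1$ and $\beta bh=2f$, equations (2) give

$$F(h,a,b)=f,\qquad T(h,a,b)=-2+\beta h-2f^2=h.$$

Start from $(H_1,A_1,B_1)=(h,a,b)$, $u_0=f$, $S_1=1$ and $V_1=ww'+f^2I$, where $w=(1,f)'$. Both regression residuals vanish at every date. So the estimates stay at $(h,a,b)$, while $S_t=1$ and $V_t=ww'+f^2I/t$.

As $f\to0$, this entire trajectory tends to $\theta^*$, uniformly in $t$. For any given facility and all small $f$, no reset occurs. Yet $h\ne H^*$, $a\neq A$ and $b\ne B$, and the agent forever chooses $f$ instead of the optimal control $0$.

**(b)** Take $n=1$, $m=2$, $A=\frac12$, $B=(1,0)$, $C=R=1$, $Q=I$ and $W=0$, with shocks of positive variance. Then $\Omega=A/(1+\beta P^*)$, so LQ.1–LQ.5 hold, and $F^*=(f^*,0)'$ for some $f^*$. The first equation of (2) shows that $F(H,\hat A,\hat B)$ is always a multiple of $\hat B'$.

For small $\eta>0$, put $w=(1,f^*,\eta f^*)'$ and $e=(0,-\eta,1)'$. Start from $u_0=0$ and

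$$H_1=H^*,\qquad \Gamma_1=(\tfrac12,1,\eta),\qquad S_1=M,\qquad V_1=Mww'+\eta I.$$

This belief tends to $\theta^*$ as $\eta\to0$.

I claim that at every date $\Gamma_te=0$, $z_t'e=0$, and $e$ is an eigenvector of $V_t$. The first property implies the second, because $u_t$ is a multiple of $B_t'$; also $z_0'e=0$. The first and third properties hold at $\theta_1$, and hence after any reset. They are preserved by (3): since $z_{t-2}'e=0$, the vector $e$ is an eigenvector of $\tilde V_t$, and so $z_{t-2}'\tilde V_t^{-1}e=0$. The claim follows by induction.

Since $\Gamma e=-\eta\ne0$, we conclude that $B_t$ cannot converge to $B$. ∎

## References

BERTSEKAS, D. (1987): *Dynamic Programming*. Prentice-Hall.

BORKAR, V., AND P. VARAIYA (1979): "Adaptive Control of Markov Chains, I: Finite Parameter Set," *IEEE Transactions on Automatic Control*, 24, 953–957.

BRAY, M. (1982): "Learning, Estimation, and the Stability of Rational Expectations," *Journal of Economic Theory*, 26, 318–339.

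CHEN, H.-F. (2002): *Stochastic Approximation and Its Applications*. Kluwer.

CHEN, H.-F., AND L. GUO (1987): "Optimal Adaptive Control and Consistent Parameter Estimates for ARMAX Model with Quadratic Cost," *SIAM Journal on Control and Optimization*, 25, 845–867.

DEL MORAL, P., AND E. HORTON (2021): "A Note on Riccati Matrix Difference Equations," arXiv:2107.12918.

EVANS, G. W., AND S. HONKAPOHJA (2001): *Learning and Expectations in Macroeconomics*. Princeton University Press.

EVANS, G. W., AND B. MCGOUGH (2012): "Learning to Optimize," working paper, version of January 12.

EVANS, G. W., AND B. MCGOUGH (2018): "Learning to Optimize," working paper, version of April 18.

FOURGEAUD, C., C. GOURIEROUX, AND J. PRADEL (1986): "Learning Procedures and Convergence to Rationality," *Econometrica*, 54, 845–868.

HALL, P., AND C. C. HEYDE (1980): *Martingale Limit Theory and Its Application*. Academic Press.

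KUSHNER, H. J., AND D. S. CLARK (1978): *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

LAI, T. L., AND H. ROBBINS (1982): "Iterated Least Squares in Multiperiod Control," *Advances in Applied Mathematics*, 3, 50–73.

LANCASTER, P., AND L. RODMAN (1995): *Algebraic Riccati Equations*. Oxford University Press.

LIU, N., AND C. ZHAO (2026): "Adaptive Linear Quadratic Optimal Control for Discrete-Time Stochastic Systems," arXiv:2611.15823.

LJUNG, L. (1977): "Analysis of Recursive Stochastic Algorithms," *IEEE Transactions on Automatic Control*, 22, 551–575.

MARCET, A., AND T. J. SARGENT (1989): "Convergence of Least-Squares Learning Mechanisms in Self-Referential Linear Stochastic Models," *Journal of Economic Theory*, 48, 337–368.

TSITSIKLIS, J. N. (1994): "Asynchronous Stochastic Approximation and Q-Learning," *Machine Learning*, 16, 185–202.
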